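# On the number of infection peaks in SIR epidemic models with two and three subpopulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infection curve of the scalar SIR model has a single peak, even when the contact rate is a smooth function of the fraction of infected individuals. We determine how far this property extends to the single nodes of the network SIR models considered by Alutto, Como, and Fagnani. The recovery rate is common to all nodes, and a maximum at the initial time counts as a peak. First, for two nodes without feedback and any contact matrix with positive diagonal, we prove that each infection curve has at most three peaks and exceeds any given level on at most two time intervals. We construct an example attaining both bounds. Then, we show that the second bound fails under both the internodal and the total control proposed by those authors. Finally, we show that on a directed network of three nodes no uniform bound exists, with or without these controls.

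## I. Introduction

Much of the intuition about epidemic outbreaks comes from the SIR model of Kermack and McKendrick [1]. Its infection curve is unimodal: once the fraction of infected individuals starts to fall, it never rises again. Building on Capasso and Serio [2], Alutto, Como, and Fagnani [3] proved that this remains true for every smooth state-dependent contact rate that is nondecreasing in the fraction of susceptibles. They also studied lockdowns triggered by an infection threshold, and simulated two feedback controls on a network of two subpopulations. As they observed, the threshold theory for networks [4] concerns weighted averages and does not describe individual nodes.

Later work showed that single nodes can behave differently. Bimodal curves were found in [5] for two nodes with homogeneous mixing. The closest result to ours is in [6]: if the contact matrix has rank one then, for any number of nodes, each curve changes monotonicity at most twice and has at most two peaks. For higher rank, [6] reports simulations. A unimodal aggregate curve for a class of rank-one models with feedback is obtained in [7]. Multiple peaks also appear in a two-group description of the SARS outbreak in Singapore [8] and in nonlocal SIR models [9]. We know of no earlier bound on the number of peaks for general contact matrices, even with two nodes. In particular, rank one excludes two groups that mix preferentially within themselves.

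We give three groups of results. First, in Section II, we consider two nodes without feedback. We prove that each infection curve has at most three peaks and at most two waves above any level. The proof reduces the dynamics to a plane and compares the orbit with horizontal segments. Second, in Section III, we show that both bounds are sharp. One might expect two subpopulations to produce at most two peaks, but we construct a curve with three, the first at the initial time. Finally, in Section IV, we show that the hypotheses cannot be dropped. On two nodes, each control of [3] can produce three waves, and other smooth decreasing feedbacks can produce arbitrarily many. On a directed cycle of three nodes, the number of waves is unbounded even without feedback.

## II. A network SIR model with two subpopulations

After rescaling time and the contact matrix, the network models of [3] read

$$
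\dot x_i=-x_i\Big(A_{ii}\,y_i f(y_i)^m+\sum_{j\ne i}A_{ij}\,y_jf(y_i)f(y_j)\Big),\qquad \dot y_i=-\dot x_i-y_i, \tag{1}
$$

for $i=1,\dots,n$. Here $x_i,y_i\ge0$, with $x_i+y_i\le1$, are the fractions of susceptible and infected individuals in node $i$. As in [3], the matrix $A$ is always nonnegative with positive diagonal. The feedback $f:[0,1]\to[0,1]$ is of class $C^1$, with $f(0)=1$.

The choice $f\equiv1$ is the *classical* model. The choice $f(y)=1-y$ gives the *internodal* control of [3] for $m=0$ and the *total* control for $m=2$. In all cases $x_i$ and $x_i+y_i$ are nonincreasing and $y_i$ is integrable, so $y_i(t)\to0$.

For a curve $y_i$ that is not identically zero we use the following terms.

- A *peak* is a local maximum point in $[0,\infty)$. As in [3] and [6], the time $t=0$ is allowed.
- A *rebound* is a local minimum point in $(0,\infty)$.
- A *wave above* $k>0$ is a connected component of $\{t\ge0: y_i(t)>k\}$.

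Every wave contains a peak. In the classical model solutions are analytic, so stationary points are isolated and there is exactly one more peak than there are rebounds.

In the rest of this section $n=2$, $f\equiv1$, and

$$
A=\begin{pmatrix}a&b\\c&d\end{pmatrix},\qquad \delta=ad-bc.
$$

By symmetry it suffices to study node 1. If $b=0$, $y_2\equiv0$, or $x_1(0)=0$, this node follows a scalar SIR model and has one peak. We exclude these cases, so that $x_1,y_1,y_2>0$ for $t>0$. If $x_2(0)=0$, the second row of $A$ plays no role and we replace it by the first. Thus $\delta>0$ implies $x_2(0)>0$.

Write $x=x_1$, $y=y_1$, and $s=1-x$. Differentiation shows that

$$
d\ln x-b\ln x_2-\delta(x+y)\qquad\text{and}\qquad ay+by_2+ax+bx_2-\ln x
$$

are constant in time, the first when $x_2(0)>0$. These are forms of the standard invariants behind final size relations; see [6], [8]. Consequently, for suitable constants $C_1\ge0$ and $C_2$,

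$$
x_2=X(s,y),\qquad \dot y=xV(s,y),
$$

where

$$
X=C_1x^{d/b}e^{-\delta(x+y)/b},\qquad V=C_2+\ln x-ax-bX-\frac yx. \tag{2}
$$

We fix the solution, hence $C_1$ and $C_2$, and regard $X$ and $V$ as functions on the whole half-plane $s<1$. The letter $x$ always stands for $1-s$. Since $\dot s>0$ for $t>0$, the orbit is a graph over $s$, traversed from left to right. From (2),

$$
x\frac{\partial V}{\partial s}=M,\qquad x\frac{\partial V}{\partial y}=E-1, \tag{3}
$$

where

$$
M=ax-1+(d-\delta x)X-\frac yx,\qquad E=\delta xX.
$$

Define

$$
\mathcal I=\{s:0<ax<1\},\qquad \mathcal U=\{(s,y): s\in\mathcal I,\ y>0,\ M(s,y)\ge0\}.
$$

If $\dot y\le0$ at a positive time, then $x(ay+by_2)\le y$, so $s\in\mathcal I$ from that time on. If $\dot y=0$, then $\dot s=y$, and (3) gives $\ddot y=yM$. Therefore *every rebound lies in $\mathcal U$ and satisfies $V=0$.* We first describe the shape of $\mathcal U$.

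**Proposition 1.** *Let $k>0$ and let $s'<s''$ belong to $\mathcal I$.*

*(i) If $(s',k)$ and $(s'',k)$ are in $\mathcal U$, then $M(s,k)>0$ for $s'<s<s''$. Hence $V(\cdot,k)$ is strictly increasing on $[s',s'']$.*

*(ii) If $\delta\le0$, the same conclusion holds assuming only $(s'',k)\in\mathcal U$.*

*(iii) If $\delta>0$ and $(s,k)\in\mathcal U$, then $(s,y)\in\mathcal U$ for $0<y\le k$.*

*Proof.* On $\mathcal I$ we have $d-\delta x=d(1-ax)+bcx>0$. If $\delta>0$, then $X$, and hence $M$, decreases in $y$. This proves (iii).

Now fix $y=k$ and consider, as functions of $x\in(0,1/a)$,

$$
G=ax-1+(d-\delta x)X,\qquad Q=xG,
$$

so that $xM=Q-k$. We have $dX/dx=X(d-\delta x)/(bx)\ge0$. The ratio $(d-\delta x)/(1-ax)=d+bcx/(1-ax)$ is also nondecreasing. Hence $J=\{x:G>0\}$ is either empty or an interval with right endpoint $1/a$. It contains every point where $M\ge0$. Moreover,

$$
\frac{dQ}{dx}=G+x(a-\delta X)+\frac{X(d-\delta x)^2}{b}
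=2ax-1+X\Big(d-2\delta x+\frac{(d-\delta x)^2}{b}\Big). \tag{4}
$$

If $\delta\le0$, the first expression is positive on $J$. This proves (ii), and (i) in this case.

Let $\delta>0$ and suppose that $dQ/dx=0$ at some $x\in J$. The first expression in (4) forces $\delta X>a$. Since $\delta\le ad$, the product $Xd$ exceeds $1$. If $2ax\le1$, the second expression would be strictly larger than $(1-2ax)(Xd-1)\ge0$. Therefore $2ax>1$. Differentiating the second expression, and using that it vanishes at $x$, we obtain

$$
\frac{d^2Q}{dx^2}=2(a-\delta X)-\frac{2\delta X(d-\delta x)}{b}-\frac{(d-\delta x)(2ax-1)}{bx}<0.
$$

So $Q$ has no local minimum in $J$. Strictly between two points where $Q\ge k$, we must then have $Q>k$. This proves (i). ∎

The next two propositions concern the case $\delta>0$. Here $E$ is positive, and both its partial derivatives are negative for $s\in\mathcal I$. By (3) and the mean value theorem, for $k<k'$,

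$$
V(s,k)<V(s,k')\ \Rightarrow\ E(s,k)>1,\qquad V(s,k)>V(s,k')\ \Rightarrow\ E(s,k')<1. \tag{5}
$$

**Proposition 2.** *Let $\delta>0$. There is a smooth strictly convex function $\Phi$ on $\mathcal I$ such that*

$$
xV=\Phi(s)-\frac b\delta\,(E-1-\ln E). \tag{6}
$$

*At every rebound $\Phi(s)\ge0$. At every rebound with $E\le1$, also $\Phi'(s)\ge0$.*

*Proof.* We have $\ln E=\ln(\delta C_1)+(1+d/b)\ln x-\delta(x+y)/b$. Solving for $y$ and substituting in (2) gives (6), with

$$
\Phi=C_3+(C_2+1)x+x\ln x-ax^2-\frac{b+d}{\delta}\ln x
$$

for a constant $C_3$. Since $(b+d)/\delta>1/a$ and $ax<1$,

$$
\Phi''=\frac1x-2a+\frac{b+d}{\delta x^2}>\frac1x-2a+\frac1{ax^2}>0.
$$

At a rebound $V=0$, so $\Phi\ge0$ because $E-1-\ln E\ge0$. Differentiating (6) in $s$ at that point gives

$$
\Phi'(s)=M+\frac b\delta\Big(1-\frac1E\Big)\frac{\partial E}{\partial s}.
$$

Both terms are nonnegative if $E\le1$. ∎

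**Proposition 3.** *Let $\delta>0$, and let $P_1=(s_1,k_1)$ and $P_2=(s_2,k_2)$, with $s_1<s_2$, be consecutive rebounds. Then $E(P_1)>1$, and one of the following holds:*

*(a) $k_1<k_2$ and $E(P_2)<1$;*

*(b) $k_1>k_2$ and $\Phi'(s_1)<0\le\Phi'(s_2)$.*

*Proof.* Between $P_1$ and $P_2$ the orbit rises to a single peak and then falls. Since $V(P_1)=V(P_2)=0$, Proposition 1(i) excludes $k_1=k_2$.

Suppose that $k_1<k_2$. Both $P_1$ and $(s_2,k_1)$ are in $\mathcal U$, so $V(s_2,k_1)>0=V(P_2)$. By (5), $E(P_2)<1$.

The rising part of the orbit reaches height $k_2$ at some $\bar s\in(s_1,s_2)$, where $V(\bar s,k_2)\ge0=V(P_2)$. Hence $M(\hat s,k_2)\le0$ for some $\hat s\in(\bar s,s_2)$. Since $P_2\in\mathcal U$, Proposition 1(i) forces $M(s,k_2)<0$ on $[s_1,\hat s)$. Thus $V(s_1,k_2)>V(\bar s,k_2)\ge0=V(P_1)$, and (5) gives $E(P_1)>1$.

Suppose now that $k_1>k_2$. Both $(s_1,k_2)$ and $P_2$ are in $\mathcal U$, so

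$$
V(s,k_2)<0\qquad\text{for } s_1\le s<s_2. \tag{7}
$$

The falling part of the orbit reaches height $k_1$ at some $\bar s\in(s_1,s_2)$, where $V(\bar s,k_1)\le0=V(P_1)$. Hence $M(\hat s,k_1)\le0$ for some $\hat s\in(s_1,\bar s)$. Since $P_1\in\mathcal U$, Proposition 1(i) forces $M(s,k_1)<0$ on $(\hat s,s_2]$. Therefore

$$
V(s,k_1)<0\qquad\text{for }\bar s<s\le s_2. \tag{8}
$$

From (5), (7), and (8) we get $E(s_1,k_2)>1>E(s_2,k_1)$.

Consider the path that goes horizontally from $(s_1,k_2)$ to $P_2$, then backwards along the orbit to $(\bar s,k_1)$, and then horizontally to $(s_2,k_1)$. We have $V\le0$ on this path, and $E=1$ at some point $P^*$ of it other than its endpoints. The abscissa $s^*$ of $P^*$ lies in $(s_1,s_2]$, and Proposition 2 gives

$$
\Phi(s^*)\le0\le\min\{\Phi(s_1),\Phi(s_2)\}.
$$

Strict convexity yields $\Phi'(s_1)<0$, so $E(P_1)>1$ by Proposition 2. If $s^*<s_2$, strict convexity also yields $\Phi'(s_2)>0$. If $s^*=s_2$, then $P^*=P_2$, and $\Phi'(s_2)\ge0$ by Proposition 2. ∎

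The main result now follows.

**Theorem 1.** *Consider the classical model with $n=2$, any contact matrix $A$, and any initial state. For each node $i$ with $y_i\not\equiv0$:*

*(i) $y_i$ has at most two waves above any level $k>0$;*

*(ii) if $\det A\le0$, then $y_i$ has at most one peak at a positive time;*

*(iii) $y_i$ has at most two rebounds, and hence at most three peaks.*

*Proof.* (i) Suppose that there are three waves above $k$. The stationary values of $y$ are countable, so after increasing $k$ slightly we may assume that $k$ is not one of them. The orbit then meets height $k$ at four points where, from left to right, $V$ has strict signs $-,+,-,+$. Their abscissas lie in $\mathcal I$, because $\dot y<0$ at the first one. By (3), the function $M(\cdot,k)$ takes the signs $+,-,+$ in this order. This contradicts Proposition 1(i).

(ii) Otherwise, a peak $(s_0,k_0)$ at a positive time is followed by a rebound $(s_1,k_1)$ with $k_1<k_0$. Proposition 1(ii) gives $V(s_0,k_1)<V(s_1,k_1)=0$. But $E\le0$, so $V$ strictly decreases in $y$ and $V(s_0,k_1)>V(s_0,k_0)=0$. This is a contradiction.

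(iii) By (ii) we may assume $\delta>0$. Suppose that $P_j=(s_j,k_j)$, $j=1,2,3$, are consecutive rebounds. Proposition 3 applied to $(P_2,P_3)$ gives $E(P_2)>1$. So the pair $(P_1,P_2)$ is of type (b), that is, $k_1>k_2$ and $\Phi'(s_2)\ge0$. The last inequality prevents $(P_2,P_3)$ from being of type (b). Hence $k_3>k_2$.

Put $k=\min\{k_1,k_3\}>k_2$. Both $(s_1,k)$ and $(s_3,k)$ are in $\mathcal U$, so $V(\cdot,k)$ is strictly increasing on $[s_1,s_3]$. It vanishes at one endpoint, and therefore has a constant strict sign on $(s_1,s_3)$. However, within this interval the orbit meets height $k$ with $V\le0$ while falling to $P_2$, and with $V\ge0$ while rising from $P_2$. This contradiction completes the proof. ∎

**Remark 1.** For $n=2$, part (ii) extends the rank-one bound of [6] from $\det A=0$ to $\det A\le0$. Two peaks at positive times require assortative mixing, in the sense that $A_{11}A_{22}>A_{12}A_{21}$.

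## III. An infection curve with three peaks

We now show that the constants in Theorem 1(i) and (iii) are optimal. The epidemic starts from a small seed in node 1, which produces an initial dip as in [6, Example 1]. We then tune node 2 so that the growth of imported infections almost balances the loss of susceptibles in node 1. The result is a long plateau, on which lower-order terms create two further peaks.

**Theorem 2.** *Consider the classical model with*

$$
A=\begin{pmatrix}1&b\\ \varepsilon^3/b&1+2\varepsilon^3+6\varepsilon^4\end{pmatrix},\qquad y_1(0)=\varepsilon^4,\quad y_2(0)=0,\quad x_i(0)=1-y_i(0).
$$

*For every sufficiently small $\varepsilon>0$ and every $b$ sufficiently large in terms of $\varepsilon$, the curve $y_1$ has exactly three peaks, the first at $t=0$. It has exactly two waves above $k=\varepsilon^3+4\varepsilon^5$. Both properties persist under small admissible perturbations of $A$ and of the initial state.*

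*Proof.* We keep the notation $x,y,s$ for node 1. We have $y(0)<k$ and $\dot y(0)=-\varepsilon^8<0$. It suffices to find times $0<t_1<t_2<t_3$ such that

$$
y(t_1)>k,\qquad y(t_2)<k,\qquad y(t_3)>k. \tag{9}
$$

Indeed, there is then a rebound in $(0,t_1)$ and another in $(t_1,t_3)$, and Theorem 1 makes the counts exact. All these inequalities are strict, so they persist under perturbations.

Put $h=by_2$, $g=\varepsilon^3(2+6\varepsilon)$, and $\nu=g-\varepsilon^3$. The equations of node 2 become

$$
\dot h=x_2\big(\varepsilon^3y+(1+g)h\big)-h,\qquad \dot x_2=-b^{-1}x_2\big(\varepsilon^3y+(1+g)h\big).
$$

By continuous dependence on the parameter $1/b$, it is enough to prove (9) for $1/b=0$. In that case $x_2\equiv1$ and

$$
\dot s=x(y+h),\qquad \dot y=xh-sy,\qquad \dot h=\varepsilon^3y+gh, \tag{10}
$$

with $s(0)=y(0)=\varepsilon^4$ and $h(0)=0$. Here $0<y\le s<1$, and $h$ grows exponentially, so $s$ increases to $1$.

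The last equation in (10) can be written as $\dot h=-g\dot x/x-\nu(\dot s-\dot y)$. Hence

$$
h=g\ln\frac{1-\varepsilon^4}{x}-\nu(s-y).
$$

For small $\varepsilon$ and $s\in[\varepsilon/8,3\varepsilon]$ we have $s-\nu x\ge\varepsilon/9$, and

$$
\dot y=(s-\nu x)\big(N(s)-y\big),\qquad N(s)=\frac{x}{s-\nu x}\Big(g\ln\frac{1-\varepsilon^4}{x}-\nu s\Big). \tag{11}
$$

On this interval, Taylor expansion gives

$$
x\Big(g\ln\frac{1-\varepsilon^4}{x}-\nu s\Big)=\varepsilon^3s\Big(1+3\varepsilon s-\frac{s^2}{3}+O(\varepsilon^3)\Big),\qquad
s-\nu x=s\Big(1-\frac{\varepsilon^3}{s}+O(\varepsilon^3)\Big).
$$

Thus, uniformly for $u\in[1/8,3]$,

$$
N(\varepsilon u)=\varepsilon^3+\varepsilon^5F(u)+O(\varepsilon^6),\qquad F(u)=\frac1u+3u-\frac{u^2}{3}. \tag{12}
$$

The function $N(\varepsilon u)/\varepsilon^3$ is analytic in $(\varepsilon,u)$ near $\{0\}\times[1/8,3]$. We may therefore differentiate (12) in $u$, which gives $N'(s)=O(\varepsilon^4)$.

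We next show that $y$ follows $N(s)$ up to an error $O(\varepsilon^6)$. As long as $s\le3\varepsilon$, we have $h\le-g\ln(1-s)\le3\varepsilon^3s$, and so $\dot y\le s(3\varepsilon^3-y)$. It follows that

$$
y\le3\varepsilon^3,\qquad \dot s\le y+h\le4\varepsilon^3.
$$

Let $t_0$ be the time at which $s=\varepsilon/8$, and set $r=y-N(s)$. By (11),

$$
\dot r=-(s-\nu x)r-N'(s)\dot s,
$$

where $r(t_0)=O(\varepsilon^3)$ and $N'(s)\dot s=O(\varepsilon^7)$. Therefore, until $s$ reaches $3\varepsilon$,

$$
|r(t)|\le O(\varepsilon^3)\,e^{-\varepsilon(t-t_0)/9}+O(\varepsilon^6).
$$

If $s(t)\ge\varepsilon/4$, the bound on $\dot s$ gives $t-t_0\ge1/(32\varepsilon^2)$, so the exponential is at most $e^{-1/(288\varepsilon)}$. We conclude that

$$
y=\varepsilon^3+\varepsilon^5F(s/\varepsilon)+O(\varepsilon^6)\qquad\text{for }\varepsilon/4\le s\le3\varepsilon.
$$

Finally,

$$
F(1/4)=\tfrac{227}{48}>4,\qquad F(1/2)=\tfrac{41}{12}<4,\qquad F(2)=\tfrac{31}{6}>4.
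$$

For small $\varepsilon$, the times at which $s=\varepsilon/4$, $\varepsilon/2$, and $2\varepsilon$ thus satisfy (9). ∎

**Remark 2.** The curve in Theorem 2 changes monotonicity four times, against at most two for rank-one matrices. Its dips are shallow and the off-diagonal entries of $A$ are very unequal, so the example shows what is possible rather than what is typical. By Theorem 1(i), no choice of parameters can separate three peaks by a common level.

## IV. Feedback and network effects

In the scalar model, unimodality requires no restriction on how a smooth contact rate depends on $y$ [3, Theorem 1]. With two nodes, feedback creates patterns that no uncontrolled epidemic can display.

**Theorem 3.** *Consider (1) with $n=2$ and $m\in\{0,2\}$.*

*(i) For $f(y)=1-y$, there are a symmetric positive matrix $A$ and an initial state such that $y_1$ has at least three waves above some level.*

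*(ii) For every integer $L\ge1$, there are a smooth strictly decreasing feedback $f$, a symmetric positive matrix $A$, an initial state, and a level $k$ such that $y_1$ has at least $L$ waves above $k$. These waves exceed $1.1k$ and are separated by values below $0.9k$.*

*Proof.* In both cases we take

$$
A=\begin{pmatrix}1/2&b\\b&d\end{pmatrix},\qquad y_1(0)=bw_0,\quad y_2(0)=\tfrac1{10},\quad x_i(0)=1-y_i(0).
$$

Put $w=y_1/b$. As $b\to0$, the solution converges uniformly on bounded intervals to that of

$$
\dot w=-\frac w2+y_2f(y_2),\qquad \dot x_2=-d\,x_2y_2f(y_2)^m,\qquad \dot y_2=-\dot x_2-y_2, \tag{13}
$$

with $x_1\equiv1$. Our claims amount to finitely many strict inequalities, so it suffices to prove them for $w$ in (13).

Now let $d\to\infty$. We will use either $f(y)=1-y$ or a strictly positive $f$. In both cases $f(y_2)\ge Cx_2$ for a constant $C>0$. Since $y_2\ge e^{-t}/10$,

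$$
\dot x_2\le-\frac{C^md}{10}\,e^{-t}x_2^{1+m},
$$

and so $x_2(t)\to0$ for every $t>0$. The sum $p=x_2+y_2$ satisfies $\dot p=-p+x_2$ and $p(0)=1$. Hence $y_2(t)\to e^{-t}$ for every $t>0$. By dominated convergence, $w$ converges uniformly on bounded intervals to the solution of

$$
\dot w_\infty=-\frac{w_\infty}{2}+e^{-t}f(e^{-t}),\qquad w_\infty(0)=w_0.
$$

(i) Take $w_0=1/4$. Then

$$
w_\infty(t)=\tfrac{19}{12}e^{-t/2}-2e^{-t}+\tfrac23e^{-2t}.
$$

We have $\dot w_\infty(0)=-1/8$ and $w_\infty(\ln4)=1/3$. Fix $\bar t\in(0,\ln4)$ with $w_\infty(\bar t)<1/4$.

For large $d$ there is a first time $\tau$ at which $y_2=1/2$, and $\tau\to0$ as $d\to\infty$. From (13),

$$
\dot w(0)=-\tfrac18+\tfrac9{100}<0,\qquad \dot w(\tau)=\tfrac14-\tfrac12w(\tau)\to\tfrac18.
$$

So the minimum of $w$ on $[0,\tau]$ is attained at an interior point $\tau'$, and $w(\tau')<\min\{w(0),w(\tau)\}$. Moreover $w(\tau')\to1/4$. For large $d$ we thus have $\tau<\bar t$, $w(\bar t)<w(\tau')$, and $w(\ln4)>1/4$.

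Choose any level strictly between $w(\tau')$ and $\min\{w(0),w(\tau)\}$. The curve $w$ is above it at the times $0$, $\tau$, $\ln 4$, and below it at $\tau'$ and $\bar t$.

(ii) Put $T=2\pi L$ and $\eta=e^{-T}/4$, and define

$$
f(e^{-t})=\eta e^t(2+\sin t),\qquad 0\le t\le T.
$$

The right-hand side has positive derivative and equals $1/2$ at $t=T$. Hence $f$ extends to a smooth, positive, strictly decreasing function on $[0,1]$ with $f(0)=1$. For $w_0=16\eta/5$,

$$
w_\infty(t)=\eta\Big(4+\tfrac25\sin t-\tfrac45\cos t\Big),\qquad 0\le t\le T.
$$

This equals $4.8\eta$ at odd multiples of $\pi$ and $3.2\eta$ at even ones. The claim follows with $k=4\eta b$. ∎

We finally add a third node. The construction uses the familiar damped oscillation of a cyclic Markov chain, which remains visible for a long time when the epidemic is nearly critical and the seed is small. Let $\Pi$ be a $3\times3$ cyclic permutation matrix and $B=(I+\Pi)/2$.

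**Theorem 4.** *Fix $m\in\{0,2\}$ and a feedback $f$ as in (1), possibly $f\equiv1$. Consider (1) with $n=3$ and*

$$
A=\rho B,\quad 1\le\rho\le1+2\varepsilon,\qquad y_1(0)=\varepsilon,\quad y_2(0)=y_3(0)=0,\quad x_i(0)=1-y_i(0).
$$

*For all sufficiently small $\varepsilon>0$, the curve $y_1$ has at least $\frac1{11}\ln(1/\varepsilon)$ waves above $\varepsilon/3$, and hence at least as many peaks.*

*Proof.* Write $\mathbf y=(y_1,y_2,y_3)$ and consider $0\le t\le1/\varepsilon$. Since $\dot{\mathbf y}\le(\rho B-I)\mathbf y$ entrywise and $B$ is stochastic, we have $y_i(t)\le\varepsilon e^{2\varepsilon t}=O(\varepsilon)$. It follows that $f(y_i)=1+O(\varepsilon)$ and $x_i=1+O(\varepsilon(1+t))$. Hence

$$
\dot{\mathbf y}=(B-I)\mathbf y+O\big(\varepsilon^2(1+t)\big),
$$

with constants depending only on $f$. The matrices $e^{(B-I)t}$ are stochastic, and the circulant matrix $B-I$ has eigenvalues $0$ and $(-3\pm\mathrm i\sqrt3)/4$. Variation of constants gives

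$$
\frac{y_1(t)}{\varepsilon}=\frac13+\frac23e^{-3t/4}\cos\frac{\sqrt3\,t}{4}+O\big(\varepsilon(1+t)^2\big).
$$

Evaluate this at $t_j=4\pi j/\sqrt3$, for integers $0\le j\le\frac2{11}\ln(1/\varepsilon)$. The oscillating term has sign $(-1)^j$ and modulus at least $\frac23\varepsilon^{2\sqrt3\pi/11}$. The error is $O(\varepsilon\ln^2(1/\varepsilon))$. Since $2\sqrt3\pi<11$, for small $\varepsilon$ the difference $y_1(t_j)-\varepsilon/3$ has sign $(-1)^j$ for all these $j$. The times with even index therefore belong to distinct waves. ∎

**Remark 3.** For the classical model, the reproduction number used in [3], [4] is $R(0)=\lambda_{\max}(\operatorname{diag}(x_i(0))A)$. In Theorem 4 we have $R(0)<1$ for $\rho=1$, and $R(0)\ge(1-\varepsilon)(1+2\varepsilon)>1$ for $\rho=1+2\varepsilon$. The number of peaks is thus unbounded on both sides of the epidemic threshold. The amplitudes of these oscillations decay geometrically, unlike those in Theorem 3(ii).

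## V. Conclusion

In the classical network SIR model, the largest possible number of peaks at a node is one for $n=1$ and exactly three for $n=2$, while for $n=3$ there is no uniform bound. For two nodes, any level is exceeded on at most two intervals, and each control of [3] can break this rule.

Three questions remain open. We do not know whether all three peaks of an uncontrolled two-node curve can occur at positive times, how many peaks the feedback $f(y)=1-y$ allows on two nodes, or whether a uniform bound holds for three uncontrolled nodes with symmetric contacts.
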